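# Short steps of SLP algorithms without trust region: From almost KKT points to exact ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies what can be concluded when sequential linear programming with no trust region (SLP-NTR) takes a short step, for NLP problems with $\mathcal C^1$ data over a polytope. González Rueda, González Díaz and Fernández de Córdoba proved that its limits are KKT points under a lower semicontinuity assumption. They also proved that a short step gives an almost KKT point, with an error that depends on the multipliers.

We first identify the condition on the constraints that is necessary and sufficient for every limit of vanishing steps, taken from arbitrary points, to be a KKT point for every objective. It is strictly weaker than both lower semicontinuity and the cone-continuity property. For Lipschitz gradients, and under a weak constant rank condition, a sufficiently short step of length $\delta$ to a vertex of the subproblem ends within $O(\delta^2)$ of an exact KKT point.

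We then drop all constraint qualifications and let the linear costs and the right-hand sides of the nonlinear constraints vary in a box. For Lipschitz gradients, and outside a set of parameters of measure $O(\eta)$, a single step of length at most $\eta$ to a vertex forces quadratic convergence to a strict local minimizer. The order $\eta$ is optimal, although our constant may be exponential in the size of the problem.

**Keywords.** Sequential linear programming, Stopping criteria, Constraint qualifications, Quadratic convergence, Perturbed NLP problems

**MSC classification codes.** 90C30, 90C55, 90C31, 90C11

## 1 Introduction

Sequential linear programming (SLP) has been applied to large industrial problems since Griffith and Stewart (1961), in good part because it only requires a linear programming solver. Its simplest version, SLP-NTR, linearizes the problem at the current point, moves to a solution of the linearization, and stops when the step is short.

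González Rueda et al. (2019) use SLP-NTR as the first stage of an algorithm for gas transmission networks, and support it with two main results. Their Theorem 4 says that, if the iterates converge and the linearized feasible set is lower semicontinuous at the limit, then the limit is a KKT point. Their Theorem 9 says that, for $\mathcal C^2$ constraints, a short step ends at an almost KKT point. Its error bound contains the multipliers of the subproblem and need not vanish with the step. In fact, arbitrarily short steps can occur far from every KKT point (Example 2).

We strengthen these results in two directions. The first one concerns a given problem. Theorem 2 determines exactly which constraints make the stopping criterion sound for all objective functions. The resulting condition is strictly weaker than the sufficient conditions available so far, and it gives a version of their Theorem 9 that is free of multipliers. Under a rank condition, Theorem 5 adds a rate for steps that end at vertices.

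The second direction removes all assumptions on the geometry of the constraints, and also the assumption of convergence, at the price of excluding a small set of costs and right-hand sides. Theorem 7 shows that one step of length at most $\eta$ to a vertex then forces superlinear convergence to a strict local minimizer. For Lipschitz gradients the convergence is quadratic, the excluded set has measure $O(\eta)$, and this order is optimal. The excluded set does not depend on the starting point.

Like the original theorems, ours describe the consequences of a short step and do not guarantee that one occurs. None of them needs second derivatives. This is relevant for gas networks, where the pressure loss term $|q|q$ has a Lipschitz derivative but is not $\mathcal C^2$.

Section 2 fixes the notation and reviews earlier work. Sections 3 and 4 develop the two directions, and their proofs are independent. Section 5 lists some open questions.

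## 2 SLP without trust region

### 2.1 Preliminaries and notations

We work with the problem

$$
\text{(NLP)}\qquad
\begin{array}{lll}
\text{Minimize} & f(x)\\
\text{subject to} & c_i(x)\le 0 & \forall i\in I\\
& c_i(x)=0 & \forall i\in J\\
& x\in X,
\end{array}
$$

where $X\subset\mathbb R^n$ is a nonempty bounded polyhedron, $m=|I|+|J|$, and $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^1$. The feasible set is $F$. Norms are Euclidean for vectors and spectral for matrices. Let

$$
\ell(x;y)=c(x)+Dc(x)(y-x),
$$

$$
L(x)=\{y\in X:\ \ell_i(x;y)\le0\ \ \forall i\in I,\quad \ell_i(x;y)=0\ \ \forall i\in J\}.
$$

The subproblem TNLP$(x)$ consists in minimizing $\nabla f(x)^\intercal y$ over $y\in L(x)$.

**Definition 1.** A *step* is a pair $(x,y)$ such that $x\in X$ and $y$ solves TNLP$(x)$. Its *length* is $\|y-x\|$, and it is *basic* if $y$ is a vertex of $L(x)$. A *run* is a sequence $\{x^k\}$ whose consecutive pairs are steps, continued for as long as the subproblems are feasible. A point $\bar x$ is a *stopping point* if some sequence of steps converges to $(\bar x,\bar x)$.

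Steps are basic whenever the simplex method is used, or the subproblem has a unique solution. The limit of a convergent run is a stopping point. So is any limit of outputs of SLP-NTR, from arbitrary starting points in $X$, as the tolerance goes to zero.

Since $X$ is compact and convex, there is a nondecreasing subadditive function $\omega$, with $\omega(t)\ge t$ and $\omega(0)=\lim_{t\downarrow0}\omega(t)=0$, such that

$$
\|\nabla f(x)-\nabla f(z)\|\le\omega(\|x-z\|),\qquad \|Dc(x)-Dc(z)\|\le\omega(\|x-z\|)\qquad\forall x,z\in X.
$$

We fix one such function. In the *Lipschitz case* we take $\omega(t)=Rt$ with $R\ge1$. Integration along segments gives

$$
\|c(y)-\ell(x;y)\|\le\|y-x\|\,\omega(\|y-x\|)\qquad\forall x,y\in X. \tag{1}
$$

For $\bar x\in F$, let $D(\bar x)$ be the cone of feasible directions of the polytope $L(\bar x)$ at $\bar x$. By Farkas' lemma, $\bar x$ is a KKT point if and only if

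$$
\nabla f(\bar x)^\intercal v\ge0\qquad\forall v\in D(\bar x). \tag{2}
$$

We call $\bar x$ a *sharp minimizer* if (2) is strict for all $v\ne0$ in $D(\bar x)$. Limits of vectors $(x-\bar x)/\|x-\bar x\|$, with $x\to\bar x$ in $F$, belong to $D(\bar x)$. Hence a sharp minimizer satisfies $f(x)\ge f(\bar x)+\alpha\|x-\bar x\|$ for some $\alpha>0$ and all nearby $x\in F$. In particular, it is a strict local minimizer.

In this section and the next one, the inequalities defining $X$ are counted among the constraints $c_i\le0$ whenever we refer to active constraints or multipliers. The set of constraints active at $\bar x$, equalities included, is $\mathcal A(\bar x)$.

Following González Rueda et al. (2019), $y$ is an *$(\varepsilon_1,\varepsilon_2)$-KKT point* if no constraint is violated by more than $\varepsilon_1$ and $\|\nabla f(y)+\sum_i\lambda_i\nabla c_i(y)\|\le\varepsilon_2$ for some multipliers. These must be nonnegative for inequalities and zero when $|c_i(y)|>\varepsilon_1$.

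### 2.2 Known results and state of the art

For a step of length $\delta$, Theorem 9 of González Rueda et al. (2019) gives $\varepsilon_1=O(\delta^2)$ and $\varepsilon_2$ of order $(1+\|\lambda\|_1)\omega(\delta)$, where $\lambda$ is a multiplier vector of the subproblem.

A second route to KKT limits comes from sequential optimality conditions (Qi and Wei, 2000; Andreani et al., 2011). Given $\bar x\in F$, let

$$
\Lambda(x)=\Big\{\sum_{i\in\mathcal A(\bar x)}\lambda_i\nabla c_i(x):\ \lambda_i\ge0\text{ for inequalities}\Big\}.
$$

The *cone-continuity property* (CCP) holds at $\bar x$ if $x^k\to\bar x$, $w^k\in\Lambda(x^k)$ and $w^k\to w$ imply $w\in\Lambda(\bar x)$. Andreani et al. (2016) proved that it is the weakest condition under which approximate KKT sequences have KKT limits, and it applies directly to SLP-NTR. Andreani et al. (2018) obtained analogous characterizations for other sequential conditions. Theorem 2 follows their program, but exploits the fact that an SLP step also satisfies the linearized constraints.

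Regarding rates, SLP converges locally and quadratically to solutions determined by $n$ linearly independent active constraints with strict complementarity (Kim and Wright, 2016; Messerer et al., 2021; Kiessling et al., 2022). Related results for composite problems assume strong uniqueness or weak sharp minima (Jittorntrum and Osborne, 1980; Burke and Ferris, 1995). These analyses start from a solution with suitable properties. In Theorems 5 and 7, the existence of a nearby solution is part of the conclusion.

Finally, Spingarn and Rockafellar (1979) showed that sufficiently smooth problems are nondegenerate for almost all costs and right-hand sides. This suggests a qualitative statement such as Corollary 9.i), but gives no information at a prescribed tolerance. To obtain it we combine four known ideas:

- Newton estimates from data at one point, in the tradition of Kantorovich and of Smale (1986).
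- Covering bounds for near-critical values (Yomdin, 1983).
- Volume bounds for ill-conditioned instances (Demmel, 1988).
- Probability bounds for small slacks and reduced costs in linear programming (Spielman and Teng, 2003).

## 3 Theoretical analysis of SLP-NTR for a given NLP problem

### 3.1 Tangentially stable points

Lower semicontinuity of $L$ at $\bar x$ requires every point of $L(\bar x)$ to be a limit of points of $L(x^k)$ whenever $x^k\to\bar x$ in $X$. The next definition asks for less in two ways. It ignores linearizations that stay away from $\bar x$, and it only looks at directions.

**Definition 2.** Let $\bar x\in F$. A *limit linearization* at $\bar x$ is a compact set $P$ that contains $\bar x$ and is the Hausdorff limit of nonempty sets $L(x^k)$, for some sequence $x^k\to\bar x$ in $X$. The point $\bar x$ is *tangentially stable* if, for every such $P$, the closed cone generated by $P-\bar x$ equals $D(\bar x)$.

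Every limit linearization is convex and, by the continuity of $\ell$, is contained in $L(\bar x)$. Thus the cone in the definition is always a closed convex subcone of $D(\bar x)$.

**Lemma 1.** *Let $(x^k,y^k)$ be steps converging to $(\bar x,\bar x)$. Then $\bar x\in F$, and a subsequence of $\{L(x^k)\}$ converges to a limit linearization at $\bar x$. Every limit $P$ obtained in this way satisfies $\nabla f(\bar x)^\intercal(z-\bar x)\ge0$ for all $z\in P$.*

*Proof.* Feasibility follows from $\ell(x^k;y^k)\to c(\bar x)$. The nonempty compact subsets of $X$ form a compact space in the Hausdorff metric, so there are convergent subsequences. Their limits contain $\bar x=\lim y^k$. Along such a subsequence, each $z\in P$ is a limit of points $z^k\in L(x^k)$. It remains to take limits in $\nabla f(x^k)^\intercal(z^k-y^k)\ge0$. □

The next result says that tangential stability is exactly what the stopping criterion needs.

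**Theorem 2.** *For $\bar x\in F$, the following statements are equivalent:*

*i) $\bar x$ is tangentially stable.*

*ii) For every $\mathcal C^1$ objective for which $\bar x$ is a stopping point, $\bar x$ is a KKT point.*

*Proof.* Under i), the inequality in Lemma 1 extends from $P-\bar x$ to $D(\bar x)$, which gives (2).

Suppose now that i) fails for $P=\lim L(x^k)$. By separation, there are $w\in\mathbb R^n$ and $v\in D(\bar x)$ such that

$$
w^\intercal v>0,\qquad w^\intercal(z-\bar x)\le0\quad\forall z\in P.
$$

We approximate $w$ by normal vectors to $L(x^k)$, with the projection argument behind Attouch's theorem (see Rockafellar and Wets, 1998). The projection of $\bar x+w$ onto $P$ is $\bar x$. Let $y^k$ be its projection onto $L(x^k)$. Every accumulation point of $\{y^k\}$ is a nearest point of $P$ to $\bar x+w$, so $y^k\to\bar x$. Moreover,

$$
(y^k-\bar x-w)^\intercal(z-y^k)\ge0\qquad\forall z\in L(x^k). \tag{3}
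$$

Since $P\ne L(\bar x)$, only finitely many $x^k$ equal $\bar x$. Passing to a subsequence, assume that $0<\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|/4$. The closed balls with centers $x^k$ and radii $r_k=\|x^k-\bar x\|/2$ are then disjoint and do not contain $\bar x$. Take a smooth function $\psi$, supported in the unit ball and equal to 1 near the origin, and define

$$
f(x)=-w^\intercal x+\sum_k\psi\Big(\frac{x-x^k}{r_k}\Big)(y^k-\bar x)^\intercal(x-x^k).
$$

The $k$-th summand and its gradient are uniformly $O(\|y^k-\bar x\|)$. As the supports are disjoint, the series converges in the $\mathcal C^1$ norm. Therefore $f$ is $\mathcal C^1$, with

$$
\nabla f(x^k)=y^k-\bar x-w,\qquad\nabla f(\bar x)=-w.
$$

By (3), each $(x^k,y^k)$ is a step, so $\bar x$ is a stopping point. It is not a KKT point, because $\nabla f(\bar x)^\intercal v<0$. □

*Remark 1.* The necessity part concerns steps from arbitrary points, which need not belong to a single run. For a given convergent run, Lemma 1 shows that it is enough that one limit linearization along the run generate $D(\bar x)$. Hence Theorem 4 of González Rueda et al. (2019) is recovered even if lower semicontinuity is only assumed along the run. ◁

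We can now remove the multipliers from the almost KKT estimate.

**Corollary 3.** *Suppose that every feasible point is tangentially stable. For each $\mathcal C^1$ objective and each $\varepsilon>0$ there is $\delta>0$ such that, for every step $(x,y)$ of length at most $\delta$, the point $y$ is an $(\varepsilon,\varepsilon)$-KKT point and lies within distance $\varepsilon$ of an exact KKT point.*

*Proof.* Otherwise, by compactness, there are steps that violate the conclusion and converge to some $(\bar x,\bar x)$. By Lemma 1 and Theorem 2, $\bar x$ is a KKT point. Using the multipliers of $\bar x$, every point close enough to it is an $(\varepsilon,\varepsilon)$-KKT point. This is a contradiction. □

Next, we compare tangential stability with the conditions in the literature.

**Proposition 4.** *A point $\bar x\in F$ is tangentially stable in each of the following cases:*

*i) $L$ is lower semicontinuous at $\bar x$.*

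*ii) CCP holds at $\bar x$.*

*iii) The inequality constraints are convex, the equality constraints are affine, and Abadie's condition holds, that is, the tangent cone of $F$ at $\bar x$ is $D(\bar x)$.*

*Proof.* In case i), every limit linearization equals $L(\bar x)$.

In case ii), take any objective and any steps $(x^k,y^k)\to(\bar x,\bar x)$. For large $k$, the linearized constraints active at $y^k$ belong to $\mathcal A(\bar x)$. Linear programming duality gives $-\nabla f(x^k)\in\Lambda(x^k)$. Thus $-\nabla f(\bar x)\in\Lambda(\bar x)$, and Theorem 2 applies.

In case iii), the gradient inequality gives $F\subseteq L(x)$ for all $x\in X$. Hence every limit linearization contains $F$, and the closed cone generated by $F-\bar x$ is already $D(\bar x)$. □

The first example below shows that tangential stability can hold when both i) and ii) fail. The second one shows that, without convexity, neither Abadie's condition nor an error bound can replace it. In both of them $X=[0,1]\times[0,2]$ and $f(x)=x_2$.

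**Example 1.** Take the constraints $x_1+x_1^2=0$ and $x_1^2(1+x_2)\le0$, so that $F=\{0\}\times[0,2]$. We have $L(0,t)=F$ and, for $s>0$,

$$
L(s,t)=\Big\{\frac{s^2}{1+2s}\Big\}\times\Big[0,\ \min\Big\{2,\ t+\frac{1+t}{1+2s}\Big\}\Big].
$$

The limit linearizations at $(0,\tau)$ are $F$ and $\{0\}\times[0,\min\{2,1+2\tau\}]$. They generate the same cone, so all feasible points are tangentially stable.

Every run starting with $s>0$ converges to the origin. Along it, $L(x^k)\to\{0\}\times[0,1]\ne L(0,0)$, so lower semicontinuity fails. CCP also fails at the origin, since $(0,1)\in\Lambda(s,t)$ for $s>0$, whereas $\Lambda(0,0)=\mathbb R\times(-\infty,0]$. ◁

**Example 2.** Take the constraints $x_1+x_1^2=0$ and $x_2(x_1+x_1^2)=0$. The feasible set is the same, Abadie's condition holds, and $d(x,F)\le\|c(x)\|$ on $X$. For $s>0$, the set $L(s,t)$ consists of the single point $(s^2/(1+2s),\,t)$. The run from $(1,1)$ converges to $(0,1)$, although the only KKT point is the origin. Along this run, the multiplier of the second constraint is $-1/(s+s^2)$, which grows like the inverse of the step length. ◁

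### 3.2 Distance to exact KKT points

We now turn to the rate in Corollary 3. For $v\in D(\bar x)$, let

$$
\mathcal A(\bar x,v)=\{i\in\mathcal A(\bar x):\ \nabla c_i(\bar x)^\intercal v=0\}.
$$

**Definition 3.** A point $\bar x\in F$ satisfies the *rank condition* if, for every nonzero $v\in D(\bar x)$ and all $x\in X$ near $\bar x$, the vectors $\nabla c_i(x)$, $i\in\mathcal A(\bar x,v)$, do not span $\mathbb R^n$.

At $x=\bar x$ these vectors are orthogonal to $v$. The condition therefore follows from the constant rank qualification of Janin (1984), which requires every subfamily of active gradients to have locally constant rank. It is strictly weaker, as the constraints $x=0$ and $x^2=0$ in $\mathbb R$ show. Imposing rank conditions only along faces of a cone is an idea that also appears in Andreani et al. (2023).

The next result assumes neither strict complementarity nor any second-order condition.

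**Theorem 5.** *Suppose that every feasible point satisfies the rank condition. For each $\mathcal C^1$ objective there are $\delta_0>0$, $C>0$ and a finite set $Z$ of KKT points such that:*

*i) Every basic step of length $\delta\le\delta_0$ ends within distance $C\delta\,\omega(\delta)$ of a point of $Z$.*

*ii) Every infinite run of basic steps whose lengths tend to zero converges to some $\bar x\in Z$. The errors $e_k=\|x^k-\bar x\|$ satisfy $e_{k+1}\le Ce_k\,\omega(e_k)$ for large $k$.*

*Proof.* Let $Z$ be the set of points $\bar x$ such that some sequence of basic steps converges to $(\bar x,\bar x)$. It is a compact subset of $F$. Fix $\bar x\in Z$. For steps close to $(\bar x,\bar x)$, only constraints in $\mathcal A(\bar x)$ can be active at the end point.

First, we claim that there are $r,C_1>0$ such that every basic step $(x,y)$ with both ends within distance $r$ of $\bar x$ satisfies

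$$
\|y-\bar x\|\le C_1\|x-\bar x\|\,\omega(\|x-\bar x\|). \tag{4}
$$

If not, there are basic steps $(x^k,y^k)\to(\bar x,\bar x)$ with

$$
t_k:=\|y^k-\bar x\|>k\|x^k-\bar x\|\,\omega(\|x^k-\bar x\|).
$$

We may assume that $(y^k-\bar x)/t_k$ converges to a unit vector $v$. For $i\in\mathcal A(\bar x)$, inequality (1) gives $\ell_i(x^k;\bar x)=o(t_k)$, and so

$$
\frac{\ell_i(x^k;y^k)}{t_k}=\frac{\ell_i(x^k;\bar x)}{t_k}+\nabla c_i(x^k)^\intercal\frac{y^k-\bar x}{t_k}\ \longrightarrow\ \nabla c_i(\bar x)^\intercal v.
$$

Hence $v\in D(\bar x)$ and, for large $k$, all the constraints of $L(x^k)$ active at $y^k$ belong to $\mathcal A(\bar x,v)$. Their gradients at $x^k$ span $\mathbb R^n$, because $y^k$ is a vertex. This contradicts the rank condition and proves (4).

Reduce $r$ so that $C_1\omega(r)\le1/2$. For the steps in (4) we then have $\|y-\bar x\|\le\|x-\bar x\|/2$. If such a step has length $\delta$, it follows that $\|x-\bar x\|\le2\delta$ and $\|y-\bar x\|\le4C_1\delta\,\omega(\delta)$. Taking limits, any $x'\in Z$ with $\|x'-\bar x\|<r$ satisfies $\|x'-\bar x\|\le\|x'-\bar x\|/2$, so $x'=\bar x$. Thus $Z$ is discrete, and hence finite.

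Choose the radii so that the balls around the points of $Z$ are disjoint. By compactness, there is $\delta_0>0$ such that every basic step of length at most $\delta_0$ has both ends in one of these balls. This gives the estimate in i). A run as in ii) eventually stays in one ball, where the error is at least halved at each iteration and (4) holds.

Finally, we show that each $\bar x\in Z$ is a KKT point. Take basic steps $(x^k,y^k)\to(\bar x,\bar x)$. If $D(\bar x)$ contained a line with direction $v$, then $\mathcal A(\bar x,v)=\mathcal A(\bar x)$, and the rank condition would prevent $y^k$ from being a vertex. So $D(\bar x)$ is pointed, and it suffices to check (2) on its extreme rays.

Let $v$ be a unit vector on such a ray. The gradients indexed by $\mathcal A(\bar x,v)$ have rank $n-1$ at $\bar x$. For large $k$, the rank condition provides a unit vector $v^k$ orthogonal to all of them at $x^k$. The accumulation points of $\{v^k\}$ can only be $\pm v$, so we may choose the signs so that $v^k\to v$. The remaining constraints in $\mathcal A(\bar x)$ are inequalities, and they satisfy $\nabla c_i(x^k)^\intercal v^k<0$ for large $k$. Therefore $v^k$ is a feasible direction of $L(x^k)$ at $y^k$, and $\nabla f(x^k)^\intercal v^k\ge0$. In the limit, $\nabla f(\bar x)^\intercal v\ge0$. □

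*Remark 2.* Convexity and Slater's condition are not enough for this rate. Minimize $x_2$ over $[-1,1]^2$ subject to $x_1^2-x_2\le0$ and $-x_2\le0$. For $0<s\le1$, the basic step from $(s,0)$ to $(s/2,0)$ has length $s/2$. It ends at distance $s/2$ from the origin, which is the only KKT point. ◁

## 4 Theoretical analysis for perturbed NLP and MINLP problems

From now on no constraint qualification is assumed. For $(a,b)\in\mathbb R^n\times\mathbb R^m$, consider

$$
(\text{NLP}(a,b))\qquad
\begin{array}{lll}
\text{Minimize} & f(x)+a^\intercal x\\
\text{subject to} & c_i(x)\le b_i & \forall i\in I\\
& c_i(x)=b_i & \forall i\in J\\
& x\in X.
\end{array}
$$

The polytope $X$ is not perturbed, and it may be degenerate or have empty interior. Steps, subproblems and the sets $L(x)$ now refer to NLP$(a,b)$, while $\ell$ is still the linearization of $c$.

Fix a compact box $Q\subset\mathbb R^n\times\mathbb R^m$ and a number $G$ such that

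$$
\|\nabla f(z)+a\|\le G,\qquad 1+\|Dc(z)\|\le G\qquad\forall z\in X,\ (a,b)\in Q.
$$

### 4.1 Almost degenerate problems

A *basis* is a pair $(\Phi,B)$, where $\Phi$ is a nonempty face of $X$, possibly $X$ itself, and $B\subseteq I\cup J$ has $p=\dim\Phi$ elements. There are finitely many bases. We write $\operatorname{ri}\Phi$ and $\partial\Phi$ for the relative interior and the relative boundary, with the convention $d(z,\emptyset)=\infty$.

We attach several objects to each basis. Let $[U\ V]$ be an orthogonal matrix such that the $p$ columns of $V$ span the directions of $\Phi$. Define the square matrix

$$
S(z)=\begin{pmatrix}U^\intercal\\ Dc_B(z)\end{pmatrix},
$$

and let $\sigma(z)$ be its smallest singular value. For $z,z'\in X$,

$$
\sigma(z)\le\|S(z)\|\le G,\qquad|\sigma(z)-\sigma(z')|\le\|S(z)-S(z')\|\le\omega(\|z-z'\|). \tag{5}
$$

A *root* is a point $z\in\operatorname{ri}\Phi$ with $c_B(z)=b_B$ and $\sigma(z)>0$.

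Let $T$ be the cone of feasible directions of $X$ at the points of $\operatorname{ri}\Phi$. It contains the range of $V$, so $v\in T$ if and only if $U^\intercal v\in U^\intercal T$. Fix a finite set $\Gamma$ of nonzero generators of the polyhedral cone

$$
K=U^\intercal T\times\{w\in\mathbb R^B:\ w_i\le0\ \ \forall i\in B\cap I,\quad w_i=0\ \ \forall i\in B\cap J\},
$$

with $\Gamma=\emptyset$ if $K=\{0\}$. For $\gamma\in\Gamma$ and $\sigma(z)>0$, define

$$
r_\gamma(z)=\frac{S(z)^{-1}\gamma}{\|S(z)^{-1}\gamma\|},\qquad\pi_\gamma(z)=(\nabla f(z)+a)^\intercal r_\gamma(z).
$$

The numbers $\pi_\gamma$ play the role of reduced costs. Informally, the next definition collects the parameters for which some basis is almost singular, or has an almost vanishing slack or reduced cost.

**Definition 4.** Let $\eta>0$ and $\rho=\omega(\eta)$. If $\rho\ge1/20$, let $E_\eta=Q$. Otherwise, $E_\eta$ is the set of $(a,b)\in Q$ such that, for some basis, one of the following holds:

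- **(E1)** Some $z\in\Phi$ with $\|c_B(z)-b_B\|\le\eta\rho$ satisfies $\sigma(z)\le20\rho$ or $d(z,\partial\Phi)\le\eta$.
- **(E2)** Some root $z$ and some $i\in(I\cup J)\setminus B$ satisfy $|c_i(z)-b_i|\le5G\eta$.
- **(E3)** Some root $z$ and some $\gamma\in\Gamma$ satisfy $|\pi_\gamma(z)|\le6G\rho/\sigma(z)$.

The threshold in (E3) is large at ill-conditioned roots, and $\mathcal C^1$ data give no bound on the number of roots. The area formula controls both effects at once, because its Jacobian cancels the factor $1/\sigma$.

**Proposition 6.** *The set $E_\eta$ is Borel, and its Lebesgue measure is at most $C\omega(\eta)$, where $C$ depends only on $X$, $Q$ and $G$.*

*Proof.* The argument is given in Appendix A. □

### 4.2 Convergence after one short step

We can now prove the main result of this section.

**Theorem 7.** *Let $\eta>0$, and let $(a,b)\in Q$ lie outside the set $E_\eta$, whose measure is at most $C\omega(\eta)$. Suppose that a run for NLP$(a,b)$ contains a basic step $(x^k,x^{k+1})$ of length $\delta\le\eta$. Then:*

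*i) For every $j\ge k$, the subproblem TNLP$(x^j)$ is feasible and has a unique solution.*

*ii) The run converges to a sharp minimizer $\bar x$ of NLP$(a,b)$.*

*iii) The errors $e_j=\|x^j-\bar x\|$ satisfy*

$$
e_{k+1}\le\frac{\delta\,\omega(\delta)}{17\,\omega(\eta)},\qquad e_{j+1}\le\frac{e_j\,\omega(e_j)}{17\,\omega(\eta)}\quad\forall j\ge k.
$$

*In the Lipschitz case, these bounds are $e_{k+1}\le\delta^2/(17\eta)$ and $e_{j+1}\le e_j^2/(17\eta)$.*

*Proof.* Write $x=x^k$, $y=x^{k+1}$ and $\rho=\omega(\eta)$.

*Choice of a basis.* Let $\Phi$ be the face of $X$ with $y\in\operatorname{ri}\Phi$. Since $y$ is a vertex of $L(x)$, no nonzero direction of $\Phi$ is orthogonal to all the vectors $\nabla c_i(x)$ with $\ell_i(x;y)=b_i$. Hence there is a basis $(\Phi,B)$ with $\ell_B(x;y)=b_B$ and $S(x)$ invertible. By (1),

$$
\|c_B(y)-b_B\|\le\delta\,\omega(\delta)\le\eta\rho.
$$

As (E1) fails, $\sigma(y)>20\rho$, and the ball $\Omega=\{z\in\operatorname{aff}\Phi:\|z-y\|\le\eta\}$ is contained in $\operatorname{ri}\Phi$.

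*Existence of a root.* Define $H:\Omega\to\operatorname{aff}\Phi$ by

$$
H(z)=z-S(y)^{-1}\begin{pmatrix}0\\c_B(z)-b_B\end{pmatrix}.
$$

For $z,z'\in\Omega$,

$$
H(z)-H(z')=S(y)^{-1}\begin{pmatrix}0\\Dc_B(y)(z-z')-c_B(z)+c_B(z')\end{pmatrix}.
$$

On $\Omega$ the Jacobian of $c_B$ differs from $Dc_B(y)$ by at most $\rho$, so $H$ has Lipschitz constant at most $1/20$. Also, $\|H(y)-y\|\le\delta\,\omega(\delta)/(20\rho)\le\eta/20$. Thus $H$ maps $\Omega$ into itself. Its fixed point $\bar x$ satisfies $c_B(\bar x)=b_B$ and

$$
\|\bar x-y\|\le\frac{\delta\,\omega(\delta)}{19\rho}\le\frac{\eta}{19}. \tag{6}
$$

The set $W=\{z\in X:\|z-\bar x\|\le2\eta\}$ contains $x$, and its points are within distance $3\eta$ of $y$. By (5) and subadditivity, $\sigma(z)>17\rho$ on $W$. In particular, $\bar x$ is a root.

*The Newton map.* For $z\in W$, let $N(z)$ be the unique point of $\operatorname{aff}\Phi$ with $\ell_B(z;N(z))=b_B$. Then $N(x)=y$ and $N(\bar x)=\bar x$. Since

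$$
S(z)\big(N(z)-\bar x\big)=\begin{pmatrix}0\\c_B(\bar x)-\ell_B(z;\bar x)\end{pmatrix},
$$

inequality (1) gives

$$
\|N(z)-\bar x\|\le\frac{\|z-\bar x\|\,\omega(\|z-\bar x\|)}{17\rho}\le\frac{2}{17}\|z-\bar x\|. \tag{7}
$$

By (6) and (7), $N(z)\in\Omega\cap W$ and $\|N(z)-z\|\le3\eta$. We show next that $N(z)$ is the unique solution of TNLP$(z)$.

*Feasibility.* Let $i\in(I\cup J)\setminus B$ and $z\in W$. As (E2) fails,

$$
|\ell_i(z;N(z))-c_i(\bar x)|\le G\|z-\bar x\|+G\|N(z)-z\|\le5G\eta<|c_i(\bar x)-b_i|.
$$

So $\ell_i(z;N(z))-b_i$ is nonzero and has constant sign on $W$. At $z=x$ we know that $N(x)=y\in L(x)$. Therefore $i\in I$ and the sign is negative.

It follows that $J\subseteq B$ and $N(z)\in L(z)$ for all $z\in W$. Among the constraints in $I\cup J$, exactly those in $B$ are active at $N(z)$. Since $N(z)\in\operatorname{ri}\Phi$, the cone of feasible directions of $L(z)$ at $N(z)$ is $S(z)^{-1}K$. This cone is generated by the vectors $r_\gamma(z)$.

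*Optimality.* Fix $\gamma\in\Gamma$ and $z\in W$, and put $u=S(z)^{-1}\gamma$ and $\bar u=S(\bar x)^{-1}\gamma$. From $\bar u-u=S(\bar x)^{-1}(S(z)-S(\bar x))u$ we get

$$
\|r_\gamma(z)-r_\gamma(\bar x)\|\le\frac{2\|\bar u-u\|}{\|u\|}\le\frac{4\rho}{\sigma(\bar x)}.
$$

Using $\sigma(\bar x)\le G$ and the failure of (E3),

$$
|\pi_\gamma(z)-\pi_\gamma(\bar x)|\le2\rho+\frac{4G\rho}{\sigma(\bar x)}\le\frac{6G\rho}{\sigma(\bar x)}<|\pi_\gamma(\bar x)|.
$$

Thus $\pi_\gamma$ is nonzero and has constant sign on $W$. The optimality of $y$ gives $\pi_\gamma(x)\ge0$, so this sign is positive.

Consequently, the objective of TNLP$(z)$ increases strictly along every nonzero feasible direction at $N(z)$, and $N(z)$ is its unique solution. For $z=\bar x$, this says that $\bar x$ is feasible and is a sharp minimizer. By induction, $x^{j+1}=N(x^j)\in W$ for all $j\ge k$. Convergence and the bounds in iii) follow from (6) and (7). □

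### 4.3 Optimality of the bound and consequences

In the Lipschitz case, the measure $O(\eta)$ cannot be replaced by $o(\eta)$. This remains true if one only asks for some KKT point near the end of the step.

**Proposition 8.** *Let $n=m=1$, $X=[-2,2]$, $f(x)=-x^2/2$ and $Q=[-1,1]^2$, with the constraint $x\le b$. For each $0<\eta\le1$, there is a subset of $Q$ of measure at least $\eta$ on which some basic step of length $\eta$ ends at distance at least 1 from every KKT point.*

*Proof.* The parameters in $Q$ with $b<a<b+\eta$ form a set of measure $2\eta-\eta^2/2\ge\eta$. For them, the derivative $a-x$ of the objective is negative at $x=b+\eta$, so $(b+\eta,b)$ is a basic step. The derivative is positive on the feasible set $[-2,b]$. Hence the only KKT point is $-2$, which is at distance $b+2\ge1$ from $b$. □

*Remark 3.* Both perturbations are needed in Theorem 7. If $b=0$ is kept fixed in Example 2, the run from $(1,1)$ is the same for every $a$. Its limit is never a sharp minimizer, since the linearized cone there is a line. If $a=0$ is kept fixed and $f$ is constant, only isolated feasible points can be sharp minimizers. ◁

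The next result gives a dichotomy for almost every problem. It also shows that, for a fixed starting point, there is no need to assume that the steps are basic.

**Corollary 9.** *The following statements hold:*

*i) For almost every $(a,b)\in\mathbb R^n\times\mathbb R^m$ there is $\eta>0$ such that every run of basic steps either has all its steps longer than $\eta$ or converges superlinearly to a sharp minimizer.*

*ii) Fix $x^0\in X$ and $\eta>0$, and draw $(a,b)$ from a density on $Q$ bounded by $\varphi$. With probability at least $1-C\varphi\,\omega(\eta)$, the conclusions of Theorem 7 hold for every step of length at most $\eta$ in the run from $x^0$, whichever exact method solves the subproblems.*

*Proof.* By Proposition 6, $\bigcap_{j\ge1}E_{1/j}$ is a null set. Statement i) follows from Theorem 7 by covering the parameter space with countably many boxes.

For ii), recall from the proof of Theorem 7 that each vertex of $L(z)$ is determined by $z$, $b$ and a basis through a nonsingular linear system. Consider all the points that can be reached from $x^0$ by repeatedly passing from a point $z$ to a vertex of $L(z)$. They are among the values of countably many continuous functions of $b$, defined on open sets and independent of $a$.

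For any three of these functions $x,y,y'$, the conditions

$$
y(b)\ne y'(b),\qquad\big(\nabla f(x(b))+a\big)^\intercal\big(y(b)-y'(b)\big)=0
$$

define a Borel set whose section at each $b$ is empty or a hyperplane. By Fubini's theorem, this set is null. Hence, almost surely, no subproblem in the run has two optimal vertices, and every step is basic. Theorem 7 and Proposition 6 now give the claim. □

We close with the MINLP version of SLP-NTR, in which some variables are required to be integer both in the problem and in the subproblems. González Rueda et al. (2019) use it as a heuristic to choose these variables. A *slice* of $X$ is a nonempty polytope obtained by fixing them at integer values.

**Corollary 10.** *There is a constant $C'$ such that, for each $0<\eta<1$, the following holds for all $(a,b)\in Q$ outside a set of measure at most $C'\omega(\eta)$. Let $x\in X$ satisfy the integrality constraints, and let $y$ solve the mixed-integer subproblem at $x$, with $\delta=\|y-x\|\le\eta$. Suppose that $y$ is a vertex of the intersection of $L(x)$ with its slice. Then $y$ is within distance $\delta\,\omega(\delta)/(17\,\omega(\eta))$ of a sharp minimizer of the NLP problem obtained by fixing the integer variables at their values in $y$.*

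*Proof.* Since $\eta<1$, the points $x$ and $y$ belong to the same slice, and $(x,y)$ is a basic step for the problem on that slice. There are finitely many slices. Apply Theorem 7 to each of them and take the union of the excluded sets. □

This corollary makes no claim about later mixed-integer iterations, or about the optimality of the integer values.

## 5 Conclusions and future research

For a given set of constraints, stopping points of SLP-NTR are KKT points for all objectives exactly under tangential stability. With Lipschitz gradients and the rank condition, a short basic step locates an exact KKT point to second order. Without any constraint qualification, one short basic step forces convergence to a sharp minimizer outside a small set of costs and right-hand sides. In the Lipschitz case, our bound on the measure of this set has the optimal order.

Two questions remain open:

i) The constant in Proposition 6 involves a sum over all bases and may be exponential in the size of the problem. It would be useful to know whether network structure allows a much smaller one.

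ii) Our results take a short step as given. Finding verifiable conditions under which SLP-NTR takes one on gas network models would turn them into global convergence guarantees.

## A Proof of Proposition 6

If $\rho\ge1/20$, the bound holds with $C=20\operatorname{vol}(Q)$. Assume then that $\eta\le\rho<1/20$. It suffices to treat one basis $(\Phi,B)$. All the constants implicit in $O(\cdot)$ depend only on $X$, $Q$ and $G$.

Each of the conditions (E1), (E2) and (E3) describes the projection of a countable union of compact sets of triples $(z,a,b)$. Hence $E_\eta$ is Borel.

Let $M(z)=Dc_B(z)V$, the Jacobian of the restriction of $c_B$ to $\operatorname{aff}\Phi$. The matrix $S(z)[U\ V]$ is block triangular, and its diagonal blocks are the identity and $M(z)$. Thus

$$
|\det M(z)|=|\det S(z)|\le G^{n-1}\sigma(z). \tag{8}
$$

### A.1 Condition (E1)

If $p=0$, then $\sigma=1$ and $\partial\Phi=\emptyset$, so (E1) cannot hold. Let $p\ge1$. The condition only involves $b_B$, so it is enough to bound the $p$-dimensional measure of the corresponding vectors $b_B$.

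Cover $\Phi$ with $O(\eta^{-p})$ subsets of $\Phi$ of diameter at most $\eta$. Consider one of them that contains a point $z_0$ with $\sigma(z_0)\le20\rho$. If $z$ belongs to it and $\|c_B(z)-b_B\|\le\eta\rho$, then (1) gives

$$
b_B=c_B(z_0)+M(z_0)\xi+e,\qquad\|\xi\|\le\eta,\quad\|e\|\le2\eta\rho.
$$

Let $s_1,\dots,s_p\le G$ be the singular values of $M(z_0)$. In the coordinates given by its left singular vectors, these vectors $b_B$ lie in a box of volume

$$
(2\eta)^p\prod_{i=1}^p(s_i+2\rho)\le(2\eta)^p\Big(|\det M(z_0)|+2p(G+1)^{p-1}\rho\Big).
$$

By (8), this is $O(\eta^p\rho)$. Summing over the cover gives $O(\rho)$.

For the other alternative in (E1), cover $\partial\Phi$ with $O(\eta^{1-p})$ balls of radius $\eta$ centered in it. If $d(z,\partial\Phi)\le\eta$, then $z$ is within distance $2\eta$ of some center $z_0$. Hence $\|b_B-c_B(z_0)\|\le(2G+1)\eta$. These vectors $b_B$ lie in a set of measure $O(\eta^{1-p}\eta^p)=O(\eta)$, which is $O(\rho)$.

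### A.2 Conditions (E2) and (E3)

The roots depend on the parameters only through $b_B$. Fix $b_B$ and a root $z$, and consider the remaining parameters. Those for which $z$ satisfies (E2) or (E3) lie in at most $m+|\Gamma|$ slabs.

Each slab has width $10G\eta$ or $12G\rho/\sigma(z)$, because the vectors $r_\gamma(z)$ have norm one. Since $\eta\le\rho$, $\sigma(z)\le G$ and $Q$ is bounded, the part of the section of $Q$ covered by these slabs has measure $O(\rho/\sigma(z))$.

If $p=0$, there is exactly one root, with $\sigma=1$, and the proof is complete. For $p\ge1$ we use the area formula (Evans and Gariepy, 1992, Section 3.3). It states that, for an open set $\mathcal O\subseteq\mathbb R^p$, a $\mathcal C^1$ map $\phi:\mathcal O\to\mathbb R^p$ and a measurable function $u\ge0$,

$$
\int_{\mathbb R^p}\sum_{z\in\phi^{-1}(\beta)}u(z)\,d\beta=\int_{\mathcal O}u(z)\,|\det D\phi(z)|\,dz.
$$

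Identify $\operatorname{aff}\Phi$ with $\mathbb R^p$, and take $\mathcal O=\{z\in\operatorname{ri}\Phi:\sigma(z)>0\}$, $\phi=c_B$ and $u=1/\sigma$. By (8),

$$
\int_{\mathbb R^p}\sum_{z\text{ root}}\frac{1}{\sigma(z)}\,db_B=\int_{\mathcal O}\frac{|\det M(z)|}{\sigma(z)}\,dz\le G^{n-1}\operatorname{vol}_p(\Phi).
$$

By Fubini's theorem, the parameters in $Q$ satisfying (E2) or (E3) have measure $O(\rho)$. Adding the bound for (E1) and summing over the bases proves the proposition. □
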